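# Queues Without Money or Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that asks users for job size estimates can keep them honest by punishing jobs that overrun. Once the users are honest, however, carrying out the punishments may only raise mean response time. We ask what estimates are worth to a scheduler that cannot commit, and so schedules optimally given how its users behave. We work in the M/G/1 model of Grosof and Mitzenmacher, with finitely many job sizes, no payments, and users who do not see the queue. We assume that every size-estimate pair has positive probability.

The answer depends on the shape of the errors. Suppose the size-estimate matrix is strictly totally positive, as it is for Gaussian or lognormal errors of any variance. Then, as the load tends to 1, every equilibrium is asymptotically no better than ignoring the estimates. Apart from one degenerate case, the time saved is bounded by a constant that depends on the sizes and the matrix but not on the load.

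Let $\Lambda$ be the heavy-traffic ratio of the best blind policy to Shortest Remaining Processing Time (SRPT). With sufficiently small errors, and then load sufficiently close to 1, a committed scheduler comes arbitrarily close to SRPT. Without commitment, every equilibrium in this regime loses a factor of at least $2\Lambda/(\Lambda+1)$, up to a term that vanishes with the errors. For every size distribution with $\Lambda\ge9$, we give a class of errors, consisting of rare wild guesses, under which some equilibrium loses at most $2\Lambda/(\Lambda-5)$.

## 1 Introduction

Shared computing systems often ask users how long their jobs will run, and favor jobs that are declared to be short. Grosof and Mitzenmacher [10] showed how such a system can obtain honest estimates without charging money. Under their policies, MeasuredTrust and BlindTrust, a job that outlives its declaration is sent to the back of the queue with some probability.

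This approach assumes that the scheduler carries out its threat. When the threat works, every punished job belongs to an honest user, and may be nearly finished. An operator who cares about mean response time will be tempted to let it finish. A scheduler that is periodically re-optimized on its own logs will drop any punishment that the logs do not justify.

We therefore ask: *what are self-reported estimates worth if the scheduler only does what is optimal, given how its users actually report?* We call an equilibrium with this property *credible*.

Estimates could still be worth a great deal. An overrun is evidence about a job's remaining size, so an optimal scheduler may demote the job with no intent to punish. The question is whether such demotions can sustain informative reports.

We measure performance against SRPT, which knows all job sizes. Let $\Lambda$ be the heavy-traffic ratio between the best blind policy and SRPT. It depends only on the size distribution and can be arbitrarily large. The table summarizes our results. Throughout, there are finitely many sizes, every size-estimate pair has positive probability, and the errors are fixed before the load tends to 1. The term $\eta$ can be made arbitrarily small by making the errors small.

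| Commitment | Errors | Heavy-traffic ratio of the best equilibrium to SRPT |
|---|---|---|
| Yes | Small, any shape | At most $1+\eta$ (Proposition 4) |
| No | Strictly totally positive, any magnitude | Exactly $\Lambda$ (Theorem 1) |
| No | Small, any shape | At least $\frac{2\Lambda}{\Lambda+1}-\eta$ (Theorem 2) |
| No | Rare wild guesses, skewed toward large values | At most $\frac{2\Lambda}{\Lambda-5}$ if $\Lambda\ge9$ (Theorem 3) |

When $\Lambda$ is large, the lack of commitment thus costs a factor of about 2 under the most favorable small errors. Under Gaussian errors it costs the entire benefit of the estimates.

Theorem 1 covers mixed strategies, any finite number of declarations, and arbitrary tie-breaking. Its proof counts sign changes. The scheduler responds to how its beliefs change as a job ages, and this change has one fewer sign change than is needed to keep the users reporting as they do.

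Section 3 gives the model and an example, and Section 4 states the results. Section 5 derives the queueing formulas, and Section 6 contains the proofs.

## 2 Related Work

### 2.1 Incentive compatible queues with commitment

Priority prices and auctions can elicit private information in queues [13, 17]. Mechanisms without money have been studied for jobs of uncertain length [7] and for long-lived agents with private job values [14]. These works all take the announced mechanism to be binding.

The closest work is [10], whose model we use. It determines the punishment probabilities that make its two policies incentive compatible, and asks how much correlation between size and estimate is needed for estimates to help. Theorem 1 shows that, without commitment and in heavy traffic, high correlation alone is not enough. We know of no earlier study of this model without commitment.

### 2.2 Queueing with estimates

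When estimates are not strategic and their joint distribution with sizes is known, the Gittins policy minimizes mean response time [21]. Simple policies approximate SRPT under bounded multiplicative errors [20], and lognormal errors are a standard model in simulations [6]. We use the known link between Gittins ranks and mean remaining size [1], and the device of randomizing between policies across busy periods [4].

### 2.3 Communication without commitment

Without commitment, declarations are cheap talk [5], and one may no longer restrict attention to honest reporting [3]. In some persuasion problems with hard evidence, commitment has no value [9]. Silva [22] showed that this can fail when the evidence is imperfect. For binary states, Arieli, Gradwohl and Smorodinsky [2] characterize which cheap talk equilibria survive a small amount of receiver information.

Two features of our construction have precedents. An indifferent receiver randomizes to balance the sender's incentives, as in [16], and extreme types pool against middle types, as in countersignaling [8]. Total positivity [12, 18] is an established tool in incentive theory [11]. To our knowledge, the sign-counting obstruction in Lemma 5 and our bounds on credible equilibria are new.

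## 3 Definitions and Notation

Jobs arrive at a single server as a Poisson process of rate $\lambda$. Each job has a size $S$ and an internal estimate $R$, drawn i.i.d. across jobs. Both take values in $Z=\{z_1<\dots<z_n\}$, where $n\ge2$ and $z_1>0$. The size-estimate matrix is $M_{ij}=P(S=z_i,R=z_j)$, with marginals $S_i$ and $R_j$.

**We assume throughout that all entries of $M$ are positive.** We write $D_S$ for the diagonal matrix with entries $S_i$, and $\|\cdot\|$ for the largest absolute entry of a vector or matrix. The load is $\rho=\lambda E[S]<1$.

Each job has its own user. A user of *type* $j$ sees that $R=z_j$, but does not see the queue. The user makes a declaration $K$ from a finite set. A *strategy* $\sigma$ gives the probability $\sigma_{jk}$ that type $j$ declares $k$. We keep only declarations with $P_k:=P(K=k)>0$, since the scheduler can treat an unused declaration as a copy of a used one.

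A *policy* chooses what to serve based on past arrivals, declarations, service and completions, and its own coin flips. It may preempt without loss, share the server, or idle. We consider policies in a stationary regime with finite mean response time $E[T]$. As in [10], $E[T_{jk}]$ is the mean response time of a type $j$ user who declares $k$.

**Definition 1.** A strategy and a policy form an *equilibrium* if $\sigma_{jk}>0$ implies $E[T_{jk}]=\min_l E[T_{jl}]$.

A policy is incentive compatible in the sense of [10] exactly when it forms an equilibrium with honest reporting.

**Definition 2.** Let $\mathrm{OPT}(\sigma)$ be the least mean response time of any policy when users follow $\sigma$. The *regret* of an equilibrium is $r=E[T]-\mathrm{OPT}(\sigma)$. The equilibrium is *credible* if $r=0$.

A credible equilibrium always exists: all users make the same declaration, and the scheduler runs the optimal blind policy. We write $E[T^{\mathrm{Blind}}]$ for its mean response time.

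Set $z_0=0$ and $L=z_n$. A job's age is the service it has received. For $a=0,\dots,n-1$, a job is in *phase* $a$ while its age is in $[z_a,z_{a+1})$. This phase has length $\ell_a=z_{a+1}-z_a$. Define

$$F(a)=P(S>z_a),\qquad G(a)=E[(S-z_a)^+],\qquad m(a)=G(a)/F(a).$$

Thus $m(a)$ is the mean remaining size at age $z_a$. We write $F_k,G_k,m_k$ for the same quantities conditional on $K=k$. Finally, let

$$\mu=\max_a m(a),\qquad \Lambda=\frac L\mu>1,\qquad Q=\frac{E[S^2]}{2(1-\rho)}.$$

Section 5 confirms that $E[T^{\mathrm{Blind}}]/E[T^{\mathrm{SRPT}}]\to\Lambda$ as $\rho\to1$. For instance, if $z_i=i$ and $S_i\propto2^{-i}$, then $\Lambda>n/2$.

We consider two kinds of errors.

**Definition 3.** A matrix is *strictly totally positive* (STP) if all its minors are positive.

For example, $M$ is STP if

$$P(R=z_j\mid S=z_i)\propto \exp\big(-(\psi(z_j)-\psi(z_i))^2/2s^2\big)$$

for some strictly increasing $\psi$ and some $s>0$. This covers discretized Gaussian and lognormal errors of every variance.

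**Definition 4.** $M$ has *replacement errors* with rate $\epsilon$ and guess distribution $\nu$ if

$$M_{ij}=S_i\big((1-\epsilon)\mathbf 1\{i=j\}+\epsilon\nu_j\big).$$

The experiments in [10] use replacement errors with uniform $\nu$.

### 3.1 Example

Let $Z=\{1,3,5\}$ with probabilities $0.8,0.15,0.05$, so that $\mu=2.5$. Uniform replacement errors with $\epsilon=0.03$ give

$$M=\begin{bmatrix}0.784&0.008&0.008\\0.0015&0.147&0.0015\\0.0005&0.0005&0.049\end{bmatrix}.$$

Let the smallest and largest types declare $A$. Let the middle type declare $B$ with probability about $0.61$, and $A$ otherwise. This probability is chosen so that a new $B$ job and an $A$ job of age 1 have the same mean remaining size, about $2.90$. No other job state has a larger one.

An optimal scheduler serves these two states last, in either order. So $B$ means "wait now," and $A$ means "run now, and wait if you pass age 1." At high load, the scheduler can randomize the order so that the middle type is indifferent.

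The three types pass age 1 with probabilities about $0.003$, $0.95$ and $0.86$. Both extreme types therefore prefer $A$. The largest type does so because its estimate is rare, and hence more likely to be a wild guess. The resulting credible equilibrium has $E[T]\approx Q/2.90$, compared with $Q/2.5$ for the best blind policy and $Q/5$ for SRPT.

## 4 Results

Our first result says that totally positive errors rule out any gain of the order seen in the example.

**Theorem 1 (Totally Positive Errors).** *Let $M$ be STP. There is a constant $C$, depending only on $Z$ and $M$, such that at every load, every equilibrium with regret $r$ satisfies*

$$E[T^{\mathrm{Blind}}]-E[T]\le C\sqrt{\frac{1+r}{1-\rho}}.$$

*If moreover $m(n-1)\ne\max_{a\le n-2}m(a)$, then*

$$E[T^{\mathrm{Blind}}]-E[T]\le C(1+r).$$

Since $E[T^{\mathrm{Blind}}]$ grows like $1/(1-\rho)$, credible equilibria have $E[T]/E[T^{\mathrm{Blind}}]\to1$. The theorem also constrains committed schedulers. To save a fixed fraction of the response time in heavy traffic, they must accept regret of order $1/(1-\rho)$.

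Our second result holds for small errors of any shape.

**Theorem 2 (Small Noise).** *Fix a size distribution and $\eta>0$. There is an $\epsilon>0$ with the following property. For every $M$ with this size distribution and $\|M-D_S\|<\epsilon$, at all loads sufficiently close to 1, every credible equilibrium satisfies*

$$E[T]\ge\Big(\frac{2\Lambda}{\Lambda+1}-\eta\Big)E[T^{\mathrm{SRPT}}].$$

An optimal response to honest and accurate reports would beat this bound, by (2) below. Hence, in this regime, the Gittins policy is not incentive compatible under any tie-breaking rule.

Our third result matches Theorem 2 as $\Lambda\to\infty$.

**Theorem 3 (Wild Guesses).** *Fix a size distribution with $\Lambda\ge9$, and a positive guess distribution $\nu$ with $\nu_j/S_j$ strictly increasing in $j$. Let $M$ have replacement errors with a sufficiently small rate $\epsilon>0$. At all loads sufficiently close to 1, there is a credible equilibrium with two declarations and*

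$$E[T]\le\frac{2\Lambda}{\Lambda-5}\,E[T^{\mathrm{SRPT}}].$$

*The same holds for every matrix with this size distribution that is sufficiently close to $M$.*

A suitable $\nu$ exists for every size distribution. Uniform $\nu$ qualifies whenever the $S_j$ are strictly decreasing.

Theorems 1 and 3 together show that degrading the estimates can help. Start with very accurate Gaussian estimates, and occasionally overwrite one with a draw from $\nu$ before the user sees it. The best credible heavy-traffic ratio falls from $\Lambda$ to at most $2\Lambda/(\Lambda-5)$.

For comparison, we record that these losses are due to the lack of commitment.

**Proposition 4 (Commitment).** *Fix a size distribution and $\eta>0$. If $\|M-D_S\|$ is sufficiently small, then at all loads sufficiently close to 1, some incentive compatible policy has $E[T]\le(1+\eta)E[T^{\mathrm{SRPT}}]$.*

## 5 Formulas

From now on, $C$ and $c$ denote positive constants that depend only on $Z$ and $M$, and may change from line to line. They do not depend on the load, the strategy, the policy, or the number of declarations.

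Define the $n\times n$ matrices

$$\Phi_{aj}=P(S>z_a\mid R=z_j),\qquad \Gamma_{aj}=E[(S-z_a)^+\mid R=z_j].$$

Let $u_k$ be the distribution of a user's type given $K=k$. Then $F_k=\Phi u_k$ and $G_k=\Gamma u_k$. Since $M$ is positive, $F_k(a)\ge c$.

### 5.1 Work conservation

Let $t_k(a)$ be the mean time spent in phase $a$ by a job that declares $k$ and reaches that phase.

**Lemma 1.** *Under any strategy and policy,*

$$E[T_{jk}]=\sum_a\Phi_{aj}t_k(a),\qquad E[T]=\sum_{k,a}P_kF_k(a)t_k(a),\qquad \sum_{k,a}P_kG_k(a)t_k(a)\ge Q.$$

*Proof.* Condition on $K=k$ and $S>z_a$. Until the job leaves phase $a$, nothing the scheduler observes depends further on its size or type. Its time in that phase is therefore independent of both, which gives the two equalities.

By Little's law, the mean number of jobs in phase $a$ with declaration $k$ and size $z_i>z_a$ is $\lambda P(K=k,S=z_i)t_k(a)$. Each has at most $z_i-z_a$ work left. So the mean workload is at most $\lambda\sum_{k,a}P_kG_k(a)t_k(a)$. It is at least the mean workload of a work-conserving policy, which is $\lambda Q$ by the Pollaczek–Khinchine formula. ∎

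### 5.2 Parking policies

Fix a declaration $k$ and a phase $a$. Say that an unfinished job with declaration $k$ becomes *parked* when its age reaches $z_a$, and receives no service until it is released. A work-conserving policy *parks* $(k,a)$ if it releases parked jobs one at a time, and only when no unparked job is present.

We also require that at most $2n$ jobs at any time have an age strictly inside a phase. Serving unparked jobs nonpreemptively, until they finish or are parked, meets this requirement.

**Lemma 2.** *Let $\rho\ge1/2$, let the policy park $(k,a)$, and let $g=P_kG_k(a)$. The mean time a job spends unparked is at most $C/g$. The mean parked time $\theta$ of a job that gets parked satisfies*

$$Q-C/g\le g\theta\le Q.$$

*Consequently $E[T]\le Q/m_k(a)+C/g$.*

*Proof.* Let $V'$ be the total service that the unparked jobs need before each finishes or is parked. An arrival adds $S'$ to $V'$, where $S'=\min(S,z_a)$ if $K=k$ and $S'=S$ otherwise. Note that $\lambda E[S']=\rho-\lambda g$.

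The process $V'$ falls at unit rate while positive. A release adds at most $L$, and occurs only when $V'=0$. Looking back to the last time that $V'$ was zero, we get $V'\le L+V''$, where $V''$ is the workload of an M/G/1 queue fed by the amounts $S'$. Also

$$E[V'']=\frac{\lambda E[S'^2]}{2(1-\rho+\lambda g)}\le\frac{L^2}{2g}.$$

All but $2n$ of the unparked jobs contribute at least $\min_b\ell_b$ to $V'$. As $g\le L$, the number $N'$ of unparked jobs has $E[N']\le C/g$. Since $\lambda\ge1/(2L)$, Little's law gives the first claim.

As in Lemma 1, the parked jobs hold mean work $\lambda g\theta$. The total mean work is $\lambda Q$, and the unparked jobs hold at most $LE[N']$ of it. This gives the bounds on $\theta$. Finally, parked time contributes $P_kF_k(a)\theta\le Q/m_k(a)$ to $E[T]$. ∎

This proof uses only $g>0$, so it also applies when jobs are labeled with their exact sizes. Parking the jobs of size $L$ on arrival gives $E[T]\le Q/L+C$, and SRPT does at least as well [19]. Conversely, each job holds at most $L$ work, so every policy has $E[T]\ge Q/L$.

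For blind policies, apply Lemmas 1 and 2 with a single declaration. We obtain, for $\rho\ge1/2$,

$$\frac QL\le E[T^{\mathrm{SRPT}}]\le\frac QL+C,\qquad \frac Q\mu\le E[T^{\mathrm{Blind}}]\le\frac Q\mu+C.\tag{1}$$

The leading term for SRPT is known [15].

The scheduler may also treat a nonempty set $\mathcal A$ of declarations as one. Write $f_{\mathcal A}=\sum_{k\in\mathcal A}P_kF_k(a)$ and $g_{\mathcal A}=\sum_{k\in\mathcal A}P_kG_k(a)$. For every phase $a$, Lemma 2 gives

$$\mathrm{OPT}(\sigma)\le\frac{Qf_{\mathcal A}+C}{g_{\mathcal A}}.\tag{2}$$

### 5.3 Where jobs can wait

Given an equilibrium with regret $r$, define

$$\hat m=\frac Q{E[T]}\le L,\qquad \delta=\frac{1+r}{E[T]},\qquad x_k(a)=\frac{t_k(a)}{E[T]}.$$

Lemma 1 becomes

$$\sum_{k,a}P_kF_k(a)x_k(a)=1,\qquad \sum_{k,a}P_kF_k(a)x_k(a)\big(m_k(a)-\hat m\big)\ge0.\tag{3}$$

When $\delta$ is small, mean remaining sizes rarely exceed $\hat m$ by much, and long waits occur mostly where the mean remaining size is near $\hat m$. To state this precisely, let

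$$e_k=\sum_a\Big[(m_k(a)-\hat m)^++x_k(a)\,|m_k(a)-\hat m|\Big].$$

**Lemma 3.** *In every equilibrium with $\rho\ge1/2$, we have $\sum_kP_ke_k\le C\delta$. Moreover, for all $k,l,a$,*

$$\big(x_k(a)-x_l(a)\big)\big(m_l(a)-m_k(a)\big)\le C(e_k+e_l).\tag{4}$$

*Proof.* Each declaration $k$ is used by some type $j$. By Definition 1, $E[T_{jk}]$ is the overall mean response time of that type, so it is at most $E[T]/R_j$. Lemma 1 then gives $x_k(a)\le1/(R_j\Phi_{aj})\le C$.

Fix $a$ and let $\mathcal A=\{k:m_k(a)>\hat m\}$. If $\mathcal A$ is nonempty, substitute $\mathrm{OPT}(\sigma)=E[T]-r$ in (2) and multiply by $g_{\mathcal A}/E[T]$. This gives

$$\sum_kP_kF_k(a)(m_k(a)-\hat m)^+=g_{\mathcal A}-\hat mf_{\mathcal A}\le C\delta.$$

The bound is trivial if $\mathcal A$ is empty. Hence the positive terms of the second sum in (3) total at most $C\delta$. That sum is nonnegative, so its negative terms also total at most $C\delta$ in absolute value. Since $F_k(a)\ge c$, the first claim follows.

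For (4), suppress $a$ and expand the left side as

$$x_k(m_l-\hat m)+x_k(\hat m-m_k)+x_l(\hat m-m_l)+x_l(m_k-\hat m).$$

These terms are at most $Ce_l$, $e_k$, $e_l$ and $Ce_k$, respectively. ∎

## 6 Proofs of results

### 6.1 Counting Sign Changes

For a vector $y$, let $\mathrm{sc}^+(y)$ be the largest $p$ for which there are indices $i_0<\dots<i_p$ and a sign $\tau\in\{\pm1\}$ with $\tau(-1)^qy_{i_q}\ge0$ for all $q$. For $y\ne0$, define $\mathrm{sc}^-(y)$ in the same way with strict inequalities. The conditions $\mathrm{sc}^+\ge p$ and $\mathrm{sc}^-\le p$ are both preserved under nonzero limits. Write $(\nabla y)_i=y_{i+1}-y_i$.

We use four classical facts about square matrices [12, 18].

* **(F1)** The product, in either order, of an STP matrix and a nonsingular matrix with nonnegative minors is STP. Positive diagonal matrices and triangular all-ones matrices are of the latter kind.
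* **(F2)** A matrix is STP if all its minors on consecutive rows and consecutive columns are positive (Fekete's criterion).
* **(F3)** If $X$ is STP and $y\ne0$, then $\mathrm{sc}^+(Xy)\le\mathrm{sc}^-(y)$ (variation diminishing).
* **(F4)** For $0<q<1$, the matrix $(q^{(i-j)^2})$ is STP. It tends to the identity as $q\to0$.

If $M$ is STP, then so are $\Phi$ and $\Gamma$, by (F1). Indeed, $\Phi_{aj}=\sum_{i>a}M_{ij}/R_j$ and $\Gamma_{aj}=\sum_{b\ge a}\ell_b\Phi_{bj}$.

Below, products and quotients of two vectors are entrywise. The next lemma is classical in substance [12], and we include its short proof.

**Lemma 4.** *Let $X$ be an $n\times n$ STP matrix and $w$ a positive vector. There is an $(n-1)\times(n-1)$ STP matrix $D(X,w)$, continuous in $w$, such that for all $f$,*

$$\nabla\frac{X(fw)}{Xw}=D(X,w)\,\nabla f.$$

*Proof.* For $t=0,\dots,n-1$, let $W_{at}=\sum_{j>t}X_{aj}w_j/(Xw)_a$. By (F1), $W$ is STP, and its column $0$ is all ones. Summation by parts gives the identity with $D_{at}=W_{a+1,t}-W_{at}$ for $t\ge1$.

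Take the minor of $W$ on rows $a,\dots,a+p$ and columns $0,t_1,\dots,t_p$. Subtracting consecutive rows shows that it equals the minor of $D$ on rows $a,\dots,a+p-1$ and columns $t_1,\dots,t_p$. So $D$ is STP by (F2). ∎

We now come to the main lemma. For a distribution $u$ over types, write $F_u=\Phi u$, $G_u=\Gamma u$ and $m_u=G_u/F_u$. Think of $u$ and $v$ as the users making two declarations, and of $d$ as the difference between the delays they face. The lemma says that, unless the last phase does the separating, some phase must delay the group with *less* remaining work.

**Lemma 5.** *Let $M$ be STP. There is $c>0$ with the following property. Let $u,v$ be distributions over types, and let $d\in\mathbb R^n$ be indexed by phases. Suppose that*

$$(\Phi^{\mathsf T}d)_j\le0\ \text{ whenever } u_j>0,\qquad (\Phi^{\mathsf T}d)_j\ge0\ \text{ whenever } v_j>0.$$

*Then either $|d(n-1)|\ge c\|d\|$, or some phase $a$ satisfies*

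$$d(a)\big(m_v(a)-m_u(a)\big)\ge c\,\|d\|\,\|u-v\|.$$

*Proof.* We may assume $d\ne0$ and $u\ne v$. Let $w=u+v$, and let $f=u/w$ on the support of $w$. Extend $f$ to the other indices by copying the nearest supported value on the left, or on the right if there is none. This does not change the sequence of nonzero differences of $f$. Since $u\ne v$, the vector $f$ is not constant. Let $p=\mathrm{sc}^-(\nabla f)$.

*Step 1: the delays change sign at least $p+1$ times.* The endpoints of the monotone runs of $f$ give $p+2$ indices in the support of $w$, along which $f$ strictly rises and falls in turn. At each peak $f_j>0$, so $u_j>0$. At each valley $f_j<1$, so $v_j>0$. The hypothesis therefore gives $\mathrm{sc}^+(\Phi^{\mathsf T}d)\ge p+1$, and (F3) gives $\mathrm{sc}^-(d)\ge p+1$.

This conclusion is uniform. The unit vectors $d$ with $\mathrm{sc}^+(\Phi^{\mathsf T}d)\ge p+1$ form a compact set. On that set, the continuous function

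$$\max_{\tau=\pm1}\ \max_{a_0<\dots<a_{p+1}}\ \min_q\ \tau(-1)^qd(a_q)$$

is positive. There are finitely many values of $p$. Hence there are phases $a_0<\dots<a_{p+1}$ at which $d$ alternates in sign and $|d(a_q)|\ge c\|d\|$.

If $a_{p+1}=n-1$, we are done. Assume from now on that $a_{p+1}\le n-2$.

*Step 2: smoothing.* The entries of $w$ may be zero or arbitrarily small, so we smooth them before applying Lemma 4. By (F4), we can fix an STP matrix $Y$ so close to the identity that $X=\Gamma Y^{-1}$ is STP. Put

$$w'=Yw,\qquad f'=Yu/Yw.$$

As $u$ and $v$ vary, $w'$ stays in a compact set of positive vectors.

We have $Y(u-f'_1w)=(f'-f'_1\mathbf 1)w'$, so $\|u-f'_1w\|\le C\|\nabla f'\|$. Summing coordinates gives $|1-2f'_1|\le C\|\nabla f'\|$. Since $u-v=2(u-f'_1w)+(2f'_1-1)w$, we get

$$\|u-v\|\le C\|\nabla f'\|.\tag{5}$$

In particular $\nabla f'\ne0$. Apply Lemma 4 and (F3) to $Y$, $f$ and the positive vector $w+s\mathbf 1$, and let $s\downarrow0$. This gives $\mathrm{sc}^-(\nabla f')\le p$.

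*Step 3: the difference in remaining sizes changes sign at most $p$ times.* Let $\beta=\Gamma u/\Gamma w=X(f'w')/Xw'$. By Lemma 4,

$$\nabla\beta=D(X,w')\nabla f'.$$

For any unit vector $\zeta$ with $\mathrm{sc}^-(\zeta)\le p$, fact (F3) gives $\mathrm{sc}^+(D(X,w')\zeta)\le p$. So for any $p+2$ increasing indices $a_q$ and alternating signs $\tau_q$,

$$\max_q\ \tau_q\big(D(X,w')\zeta\big)_{a_q}>0.$$

The pairs $(w',\zeta)$ range over a compact set, so this maximum is at least a constant $c$. Take $\zeta=\nabla f'/\|\nabla f'\|$, the phases from Step 1, and $\tau_q=-\operatorname{sign}d(a_q)$. By (5), one of those phases $a$ has

$$-\operatorname{sign}(d(a))\,(\nabla\beta)_a\ge c\|u-v\|.$$

Finally, $G_u(a+1)=G_u(a)-\ell_aF_u(a)$, and likewise for $v$. Therefore

$$(\nabla\beta)_a=\frac{\ell_aF_u(a)F_v(a)}{(\Gamma w)_a(\Gamma w)_{a+1}}\big(m_u(a)-m_v(a)\big).$$

The fraction is positive and at most $C$. Together with $|d(a)|\ge c\|d\|$, this proves the lemma. ∎

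### 6.2 Proof of Theorem 1

Let $M$ be STP. For $\rho<1/2$ we have $E[T^{\mathrm{Blind}}]\le C$, by comparison with First Come First Served. So assume $\rho\ge1/2$, and put $\Delta=\hat m-\mu$. By (1),

$$E[T^{\mathrm{Blind}}]-E[T]\le \frac{\Delta}{\mu}E[T]+C.\tag{6}$$

We may therefore assume $\Delta>0$. Let $m'=\max_{a\le n-2}m(a)$ and $m''=m(n-1)=\ell_{n-1}$. We will show that

$$(\hat m-m')(\hat m-m'')\le C\delta.\tag{7}$$

Every declaration has $m_k(n-1)=m''$, so

$$x_k(n-1)\le \frac{e_k}{\hat m-m''}.\tag{8}$$

Take two declarations $k,l$. By Definition 1 and Lemma 1, the vectors $u_k$, $u_l$ and $d=x_k-x_l$ satisfy the hypothesis of Lemma 5. In its first case we apply (8), and in its second case we apply (4). Since $\|u_k-u_l\|\le1$ and $\hat m-m''\le L$, both cases give

$$\|x_k-x_l\|\,\|u_k-u_l\|\le\frac{C(e_k+e_l)}{\hat m-m''}.\tag{9}$$

Let $H_k=(\Gamma-\hat m\Phi)u_k$. Let $\bar x$ and $\bar H$ be the averages of $x_k$ and $H_k$ with weights $P_k$, so that $\bar H(a)=F(a)(m(a)-\hat m)$. By (3),

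$$0\le\sum_kP_k\langle x_k,H_k\rangle=\langle\bar x,\bar H\rangle+\frac12\sum_{k,l}P_kP_l\langle x_k-x_l,H_k-H_l\rangle.$$

Now $\|H_k-H_l\|\le C\|u_k-u_l\|$, so (9) and Lemma 3 bound the last sum. We obtain

$$\sum_a\bar x(a)F(a)\big(\hat m-m(a)\big)\le\frac{C\delta}{\hat m-m''}.\tag{10}$$

All terms on the left are nonnegative, and (3) gives $\sum_a\bar x(a)\ge1$. There are two cases.

* If $\sum_{a\le n-2}\bar x(a)\ge1/2$, then (10) gives (7).
* Otherwise $\bar x(n-1)\ge1/2$. Averaging (8) gives $\hat m-m''\le C\delta$, and (7) follows because $\hat m-m'\le L$.

With $\gamma=|m'-m''|$, inequality (7) reads $\Delta(\Delta+\gamma)\le C\delta$.

In all cases $\Delta\le C\sqrt\delta$, so $\Delta E[T]\le C\sqrt{(1+r)E[T]}$. Since $E[T]<Q/\mu\le C/(1-\rho)$, the first bound follows from (6).

If $\gamma>0$, then $\Delta\le C\delta$, so $\Delta E[T]\le C(1+r)$. The second bound follows from (6). ∎

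### 6.3 Proof of Theorem 2

An optimal scheduler can only make a job wait while much of it remains. Large jobs can imitate one another, so all jobs that outlive the last waiting point must wait about equally long. These two constraints meet near $L/2$.

Let $m^\circ=(L+\mu)/2$, so that $L/m^\circ=2\Lambda/(\Lambda+1)$. By (1), it suffices to prove the following for each $\eta\in(0,1)$: if $\epsilon$ is small and the load is then close enough to 1, every credible equilibrium has $\hat m\le m^\circ+\eta$. Below, $C_S$ denotes constants that depend only on the size distribution.

Suppose that $\hat m>m^\circ+\eta$. Let $h\in\{0,\dots,n-1\}$ be the largest index with $z_h\le(L-\mu)/2$. Define

$$y_k=\sum_{a\le h}x_k(a),\qquad \omega=\max_j\min_k\frac{E[T_{jk}]}{E[T]}\ge1.$$

For $a>h$ we have $m_k(a)\le L-z_a<m^\circ$. Hence $\sum_{a>h}x_k(a)\le e_k/\eta$.

The type attaining $\omega$ could declare any $k$, so $\sum_ax_k(a)\ge\omega$ for every $k$. Thus $y_k\ge\omega-e_k/\eta$. Since $\sigma_{jk}\le P_k/R_j$, Lemma 3 gives

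$$\sum_k\sigma_{jk}y_k\ge\omega-C\delta/\eta\qquad\text{for every type } j.\tag{11}$$

Let $\mathcal A$ be the set of declarations used by some type $j>h$. Such a type has $\Phi_{aj}\ge M_{jj}/R_j\ge1-C_S\epsilon$ for all $a\le h$. Its normalized response time is at most $\omega$. Hence, for small $\epsilon$,

$$y_k\le(1+C_S\epsilon)\,\omega\qquad\text{for } k\in\mathcal A.\tag{12}$$

By Lemma 3 again,

$$\begin{aligned}-C\delta&\le\sum_{k\in\mathcal A}\sum_{a\le h}P_kF_k(a)x_k(a)\big(m_k(a)-\hat m\big)\\&=\sum_{k\in\mathcal A}\sum_{i,j}M_{ij}\sigma_{jk}\sum_{a\le h,\ a<i}x_k(a)(z_i-z_a-\hat m)\\&\le\sum_{i>h}\sum_jM_{ij}(z_i-\hat m)\sum_{k\in\mathcal A}\sigma_{jk}y_k.\end{aligned}$$

In the last step we dropped $-z_a$, and dropped the terms with $i\le h$, for which $z_i<\hat m$.

By (12), the terms with $j\ne i$ total at most $C_S\epsilon\omega$. When $j=i>h$, every declaration used by type $j$ lies in $\mathcal A$. So (11) and (12) place the inner sum within $C_S\epsilon\omega+C\delta/\eta$ of $\omega$. Using $|M_{ii}-S_i|<\epsilon$, we get

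$$-C\delta/\eta\le\omega\Big(\sum_{i>h}S_i(z_i-\hat m)+C_S\epsilon\Big).$$

The sum equals $F(h)(z_h+m(h)-\hat m)$. This is at most $-S_n\eta$, because $z_h+\mu\le m^\circ$.

Choose $\epsilon$ so that $C_S\epsilon\le S_n\eta/2$. As $\omega\ge1$, we conclude that $\delta\ge c\eta^2$. But a credible equilibrium has $\delta=1/E[T]\le L/Q$, which tends to 0 as $\rho\to1$. This is a contradiction at all sufficiently high loads. ∎

### 6.4 Proof of Theorem 3

We generalize the example of Section 3.1. Middle types declare $B$ and wait on arrival. Small and very large types declare $A$, and wait if they outlive an age $z_h$ near $L/2$.

**Step 1: choosing the age.** Let $s_0=(L-\mu)/2$ and

$$J(s)=2\mu P(S>s)-E[(S-s)^+].$$

The function $J$ increases on each interval $[z_a,z_{a+1})$, so its minimum over $[0,s_0)$ is attained at some $z_h$.

For $s\in[z_h,s_0)$, the inequality $J(s)\ge J(z_h)$ gives

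$$2\mu\big(F(h)-P(S>s)\big)\le G(h)\le\mu F(h).$$

So $P(S>s)\ge F(h)/2$ on this interval. Integrating gives $(s_0-z_h)F(h)/2\le G(h)\le\mu F(h)$. Since $\Lambda\ge9$,

$$2\mu\le\frac{L-5\mu}2\le z_h<\frac{L-\mu}2.\tag{13}$$

In particular $h\ge1$. Also $h\le n-2$, because $L-z_h>\mu\ge\ell_{n-1}$. For $a<h$, the inequality $J(z_a)\ge J(z_h)$ reads

$$G(a)-G(h)\le2\mu\big(F(a)-F(h)\big).\tag{14}$$

**Step 2: choosing the strategy.** For $\xi\in[h+1,n-1]$, let

$$\sigma_{jB}=\begin{cases}0&j\le h,\\ \min\{1,(\xi+1-j)^+\}&j>h,\end{cases}\qquad \sigma_{jA}=1-\sigma_{jB}.$$

Type $h+1$ always declares $B$, and type $n$ always declares $A$.

We want $m_A(h)=m_B(0)$. Both sides are continuous in $(\xi,\epsilon)$, including at $\epsilon=0$. At $\epsilon=0$, (13) gives the following.

* If $\xi=h+1$, then $m_A(h)=z_{h+1}+m(h+1)-z_h<z_{h+1}=m_B(0)$.
* If $\xi=n-1$, then $m_A(h)=L-z_h>z_h+\mu\ge m_B(0)$.

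So for small $\epsilon$ the equation $m_A(h)=m_B(0)$ has a root $\xi$. Call the common value $m^*$.

*Claim.* For small $\epsilon>0$ and every root $\xi$, we have $m^*>z_h$, and $m_k(a)<m^*$ for all $(k,a)$ other than $(A,h)$ and $(B,0)$.

Set aside for now the pairs $(B,a)$ with $a\ge h$. For all other pairs, $P(K=k,S>z_a)$ stays bounded away from zero as $\epsilon\to0$, uniformly in $\xi$. By continuity and compactness, it suffices to check the strict inequalities at each root for $\epsilon=0$. There $m^*=m_B(0)\ge z_{h+1}>z_h\ge2\mu$, and we have three cases.

* For $0<a<h$, we have $m_B(a)=m^*-z_a<m^*$.
* For $a>h$, let $i$ be the smallest index above $h$ with $\sigma_{iA}>0$. If $a<i$, then $m_A(a)=m^*-(z_a-z_h)<m^*$. If $a\ge i$, then all types above $a$ declare $A$, so $m_A(a)=m(a)\le\mu<m^*$.
* For $a<h$, we use $G_A(h)=m^*F_A(h)$ and the fact that all types up to $h$ declare $A$. With (14) and $m^*>2\mu$, these give
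$$P_A\big(G_A(a)-m^*F_A(a)\big)\le G(a)-G(h)-m^*\big(F(a)-F(h)\big)<0.$$

It remains to treat $(B,a)$ with $a\ge h$ and $\epsilon>0$. The probability

$$P(K=B\mid S=z_i)=(1-\epsilon)\sigma_{iB}+\epsilon\sum_j\nu_j\sigma_{jB}$$

is nonincreasing in $i$ for $i>h$. Reweighting a distribution by a nonincreasing function cannot raise its mean. So $m_B(a)\le m(a)\le\mu<m^*$, which proves the claim.

Fix such an $\epsilon$ and a root $\xi$. The resulting strategy does not depend on the load.

**Step 3: choosing the policy.** The Gittins rank of a job with declaration $k$ and age $s$ is

$$\operatorname{rank}_k(s)=\min_{b:\,z_b>s}\frac{E[\min(S,z_b)-s\mid S>s,K=k]}{P(S\le z_b\mid S>s,K=k)}.$$

Any policy that always serves a job of least rank, with ties broken arbitrarily, attains $\mathrm{OPT}(\sigma)$ [21, Theorem V.1 and Example IV.3].

The rank strictly decreases within each phase. Taking $b=n$ shows that $\operatorname{rank}_k(z_a)\le m_k(a)\le m^*$.

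The states $(A,h)$ and $(B,0)$ have rank exactly $m^*$. To see this, let $q$ be the conditional probability that $S>z_b$. The numerator is then $m^*-q\,m_k(b)\ge m^*(1-q)$, where the subtracted term is zero if $b=n$. The denominator is $1-q$.

Let $\pi_A$ be the Gittins policy that breaks ties against jobs in state $(A,h)$, and otherwise in arrival order. It serves such a job only when no job in any other state is present. It never starts a job on a phase while another job with the same declaration is strictly inside that phase. So at most $2n$ jobs are strictly inside phases, and $\pi_A$ parks $(A,h)$. Define $\pi_B$ similarly, so that it parks $(B,0)$.

At the start of each busy period, choose $\pi_A$ with probability $\alpha$ and $\pi_B$ otherwise. The two policies have the same busy periods, so all mean response times are the corresponding mixtures. In particular, the mixed policy attains $\mathrm{OPT}(\sigma)$ for every $\alpha$.

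**Step 4: checking the users' incentives.** Let $g_A=P_AG_A(h)$ and $g_B=P_BG_B(0)$. Every size-declaration pair has a fixed positive probability, so Lemma 2 gives

$$E[T_{jA}]=\frac{\alpha Q}{g_A}\Phi_{hj}+O(1),\qquad E[T_{jB}]=\frac{(1-\alpha)Q}{g_B}+O(1).$$

The error terms are uniform in $\alpha$ and in $\rho\ge1/2$. Under replacement errors,

$$\Phi_{hj}=\frac{(1-\epsilon)\mathbf 1\{j>h\}+\epsilon(\nu_j/S_j)F(h)}{(1-\epsilon)+\epsilon(\nu_j/S_j)}.$$

Since $\nu_j/S_j$ is strictly increasing and $0<F(h)<1$,

$$\Phi_{h,h+1}>\Phi_{h,h+2}>\dots>\Phi_{hn}>F(h)>\max_{j\le h}\Phi_{hj}.\tag{15}$$

Let $j^*=\lceil\xi\rceil$, the only type that may randomize. The difference $E[T_{j^*A}]-E[T_{j^*B}]$ is affine in $\alpha$. For large $Q$ it is negative at $\alpha=0$ and positive at $\alpha=1$. Choose $\alpha$ to make it exactly zero. As $Q\to\infty$, this $\alpha$ tends to the solution of $\alpha\Phi_{hj^*}/g_A=(1-\alpha)/g_B$, which lies in $(0,1)$.

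For any other type,

$$E[T_{jA}]-E[T_{jB}]=\frac{\alpha Q}{g_A}\big(\Phi_{hj}-\Phi_{hj^*}\big)+O(1).$$

By (15), for large $Q$ this is positive when $h<j<j^*$, and negative when $j\le h$ or $j>j^*$. These are exactly the choices that $\sigma$ prescribes. So we have a credible equilibrium.

By Lemma 2, $E[T]\le Q/m^*+O(1)$. Since $m^*>z_h\ge(L-5\mu)/2$ and $E[T^{\mathrm{SRPT}}]\ge Q/L$, the stated ratio holds at all sufficiently high loads.

Finally, we used $M$ only through the endpoint inequalities of Step 2, the claim, and (15). These are strict inequalities between functions that are continuous in $(M,\xi)$, and $\xi$ ranges over a compact interval. They therefore persist for all sufficiently nearby matrices with the same size distribution. ∎

### 6.5 Proof of Proposition 4

Let users be honest. Call the declaration $z_n$ "$B$", and treat all other declarations as a single declaration $A$. Let $g_A=P_AG_A(n-1)$ and $g_B=P_BG_B(0)$.

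In each busy period, park $(A,n-1)$ with probability $\alpha=2g_A/(2g_A+g_B)$, and park $(B,0)$ otherwise. With $\theta=Q/(2g_A+g_B)$, Lemma 2 gives

$$E[T_{jA}]=2\theta\,\Phi_{n-1,j}+O(1),\qquad E[T_{jB}]=\theta+O(1).$$

For $M$ near $D_S$, the probability $\Phi_{n-1,j}$ is below $1/2$ for $j<n$ and above $1/2$ for $j=n$. So honesty is optimal at all sufficiently high loads. Lemma 2 also gives

$$E[T]\le Q\Big(\frac{\alpha}{\ell_{n-1}}+\frac1{m_B(0)}\Big)+O(1).$$

As $M\to D_S$, we have $\alpha\to0$ and $m_B(0)\to L$. The result follows from (1). ∎

## 7 Conclusion

For a committed scheduler in heavy traffic, sufficiently accurate estimates are almost as good as exact sizes. Without commitment, their value depends on what the errors look like. Totally positive errors leave asymptotically no benefit. Suitable rare wild guesses allow a ratio to SRPT that approaches 2 as $\Lambda$ grows, and no small errors do asymptotically better.

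Our results fix the errors before the load grows. The constant in Theorem 1 comes from compactness, and Proposition 4 shows that it must grow as the errors vanish. The regime in which the errors and $1-\rho$ shrink together remains open.

We also do not know whether positivity of the $2\times2$ minors of $M$ suffices in Theorem 1, or whether its square-root bound can be replaced by a constant for credible equilibria in the degenerate case. Unbounded size distributions would need a different analysis, since the mean remaining size need not attain a maximum.
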